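# Minimax Limits of Joint Modelling in Sparse Kronecker Regression with Gaussian Tensor Predictors and Mixed-Type Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian sparse Kronecker product decomposition of Wang and Huang (2025) regresses $K$ continuous or binary responses on one image and couples them through a latent Gaussian effect with covariance $\Sigma$. We ask how large $\Sigma$ may be, and how much the coupling can gain. We assume independent standard Gaussian voxels, fixed $K$, fixed Kronecker rank, and unit-norm coefficients whose factors are uniformly linearly independent across responses. We construct an estimator that does not use $\Sigma$ and has squared error of order $D/(n\mu_1)+1/(n\mu_2)$ for every $\Sigma$. Here $D$ is the entropy of one sparse coefficient, and $\mu_j$ is the smallest eigenvalue among the $j\times j$ principal submatrices of an explicit matrix determined by $\Sigma$ and the response types. A lower bound matches this rate, except for a possible logarithmic factor when at least one response is continuous and at least two are binary. In particular, $K-2$ latent factors in general position do not affect the rate for $K$ continuous responses, however large their common variance. Without the linear independence assumption, joint modelling does not improve the minimax rate.

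**Keywords:** Fisher information; latent factors; minimax lower bound; mixed-type outcomes; seemingly unrelated regressions; sparse Kronecker product decomposition

## 1 Introduction

Imaging studies often record several outcomes per subject, such as a cognitive score and a diagnosis. These outcomes can share much variation that the image does not explain, which is the usual reason for modelling them jointly. Wu and Feng (2023) introduced the sparse Kronecker product decomposition (SKPD) for a single outcome. Wang and Huang (2025) combined it with the latent Gaussian model of Wang, Bai and Huang (2025). Their Theorem 3.2 states posterior consistency when the latent covariance $\Sigma$ has finite trace. It gives no rate, and so does not distinguish a joint fit from separate fits.

Classical theory suggests that there is nothing to gain: when linear regressions have identical regressors, generalized least squares equals separate least squares (Zellner, 1962). Structure in the coefficients can change this (Rothman, Levina and Zhu, 2010). Jain and Tewari (2015) and Chen and Banerjee (2016) bound the benefit of correlated errors for continuous responses. The high-dimensional bound of Chen and Banerjee needs every linear combination of the responses to have a nondegenerate design, which fails when each response has its own coefficient on a common image. The minimax theory of Raskutti, Yuan and Chen (2019) for multi-response tensor regression concerns independent errors. We know of no minimax result that allows (i) response-specific low-rank coefficients on a common predictor, (ii) an arbitrary unknown $\Sigma$, and (iii) binary as well as continuous responses.

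Kronecker structure makes the gain unbounded. Suppose that two continuous responses share one large latent effect. Their difference is free of that effect and gives an accurate estimate of $C_1-C_2$, the difference of the unfolded coefficients. If the two coefficients have linearly independent factors, this difference reveals their combined column and row spaces. Only a bounded number of parameters remains exposed to the latent effect. With a third response, the differences determine those parameters as well.

For standard Gaussian predictors, fixed rank, a fixed number of responses and unit-norm coefficients, we prove three results.

- **(a)** When the factors are uniformly linearly independent, identifiability depends only on the $2\times2$ principal submatrices of the information.
- **(b)** The Fisher information of a mixed-type response vector is bounded by an explicit matrix, uniformly in $\Sigma$.
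- **(c)** Under the assumption in (a), that matrix gives the minimax rate.

Results (b) and (c) may lose a logarithmic factor when at least one response is continuous and at least two are binary.

Section 2 gives the model and the estimator, and Section 3 the theorems. Section 4 evaluates the rate in latent factor models, and Section 5 discusses limitations. All proofs are in the Supplementary material.

## 2 Joint SKPD

### 2.1 Tensor model with a shared latent effect

Unfolding an image into $p$ blocks of $d$ voxels turns it into a $p\times d$ matrix $X_i$. It also turns an $R$-term Kronecker coefficient into a matrix of rank at most $R$. Split the $K\ge2$ responses into a continuous set $\mathcal G$ and a binary set $\mathcal B$. Without auxiliary covariates, the model of Wang and Huang is

$$
W_{ik}=\langle X_i,C_k\rangle+u_{ik}+\epsilon_{ik},\qquad
y_{ik}=\begin{cases}W_{ik},&k\in\mathcal G,\\ \operatorname{sign}(W_{ik}),&k\in\mathcal B,\end{cases}\tag{1}
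$$

for $i=1,\dots,n$. Here $u_i\sim N_K(0,\Sigma)$, and $\epsilon_{ik}$ is standard normal for $k\in\mathcal G$ and standard logistic for $k\in\mathcal B$. All the $X_i$, $u_i$ and $\epsilon_{ik}$ are independent.

Let $\mathcal M$ be the set of $p\times d$ matrices with rank at most $R$, at most $s_1$ nonzero rows and at most $s_2$ nonzero columns. Put

$$D=s_1\log(ep/s_1)+s_2\log(ed/s_2).$$

For a tuple $\Delta=(\Delta_1,\dots,\Delta_K)$ and a positive semidefinite $K\times K$ matrix $\Omega$, write

$$\|\Delta\|^2=\sum_k\|\Delta_k\|_F^2,\qquad \|\Delta\|_\Omega^2=\sum_{k,l}\Omega_{kl}\langle\Delta_k,\Delta_l\rangle .$$

Let $\mu_j(\Omega)$ be the smallest eigenvalue among the $j\times j$ principal submatrices of $\Omega$. Standard basis vectors are denoted by $e_k$.

### 2.2 Information and Algorithm

Let $V=\Sigma+I_K$. For a set $T$ of responses, let $Q_T$ be the $K\times K$ matrix that equals $(V_{TT})^{-1}$ on $T\times T$ and is zero elsewhere. For $k\notin T$, let $V_{k|T}$ be the conditional variance of coordinate $k$ given the coordinates $T$ under $N(0,V)$. Put $\alpha_{k|T}=(V_{k|T}/V_{kk})^{1/2}$ and define

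$$
J=Q_{\mathcal G}+\sum_{k\in\mathcal B}\Big\{Q_{\{k\}}+\alpha_{k|\mathcal G}\,Q_{\mathcal G\cup\{k\}}+\sum_{l\in\mathcal B\setminus\{k\}}\alpha_{k|l}\,Q_{\{k,l\}}\Big\}.\tag{2}
$$

If all responses are continuous, then $J=V^{-1}$. The weight $\alpha_{k|T}$ is, up to constants, the probability that the best linear predictor from $T$ gets the sign of coordinate $k$ wrong.

Set $L=1$ if $\mathcal G=\emptyset$ or $|\mathcal B|\le1$. Otherwise set

$$L=\max_{k\ne l\in\mathcal B}\log(e/\phi_{kl}),\qquad \phi_{kl}^2=V_{k|\mathcal G\cup\{l\}}/V_{k|\mathcal G}.$$

Thus $L=1$ whenever $K=2$, and always $L\le 1+\tfrac12\log\max_kV_{kk}$.

**Algorithm 1.** The inputs are the data, $R$, $s_1$ and $s_2$. Split the data into four parts of size $n'=\lfloor n/4\rfloor$.

**Step 1.** On part 1, compute the second-moment matrix $\hat\Gamma$ of $y_{\mathcal G}$. For each $k\in\mathcal B$, let $T$ range over $\mathcal G$, if it is nonempty, and the singletons in $\mathcal B\setminus\{k\}$. For each pair $(k,T)$, choose $\hat b\neq0$ to minimize the number of observations with $y_k\ne\operatorname{sign}(b^\top y_T)$.

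**Step 2.** On part 2, count the disagreements $N$ of each $\hat b$ and put $\hat\omega=(N+1)/n'$. Form the following features $f(y)$ and weight vectors $H_f\in\mathbb R^K$, padding with zeros where needed.

- Each coordinate of $\hat\Gamma^{-1/2}y_{\mathcal G}$, with $H_f$ the corresponding row of $\hat\Gamma^{-1/2}$.
- Each $y_k$, $k\in\mathcal B$, with $H_f=e_k$.
- For each $(k,T)$, the contrast $\{y_k-\operatorname{sign}(\hat b^\top y_T)\}/\hat\omega^{1/2}$, with $H_f=(e_k-\hat c)/\hat\omega^{1/2}$. Here $\hat c=\operatorname{sign}(\hat b)e_l$ if $T=\{l\}\subset\mathcal B$, and $\hat c=(2/\pi)^{1/2}\hat b/(\hat b^\top\hat\Gamma\hat b)^{1/2}$ if $T=\mathcal G$.

**Step 3.** On part 3, put $Y_f=\sum_if(y_i)X_i/n'$. Let $\tilde M\in\mathcal M^K$ minimize

$$\sum_f\Big\|Y_f-\sum_kH_{fk}M_k\Big\|_F^2.\tag{3}$$

Let $P_1$ project onto the sum of the column spaces of the $\tilde M_k$, and $P_2$ onto the sum of their row spaces.

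**Step 4.** Recompute $Y_f$ on part 4. Let $\check M$ minimize (3) subject to $\operatorname{rank}M_k\le R$ and $M_k=P_1M_kP_2$.

**Step 5.** Return $\hat C_k=\check M_k/\|\check M_k\|_F$. If any step is undefined, return arbitrary matrices of unit norm.

The use of $\mathbb E\{f(y)X\}$ under a Gaussian design follows Brillinger (1983) and Plan, Vershynin and Yudovina (2017).

## 3 Theoretical Properties

### 3.1 Identifiability from contrasts

**Definition 3.1.** Let $\gamma>0$. A tuple $C$ with $\operatorname{rank}C_k\le R$ and $\|C_k\|_F\le1$ is *$\gamma$-separated* if the concatenations $(C_1,\dots,C_K)$ and $(C_1^\top,\dots,C_K^\top)$ both have $KR$-th singular value at least $\gamma$.

Separation says that the $KR$ location factors are uniformly linearly independent, and likewise the $KR$ shape factors. Their supports may overlap or coincide.

**Theorem 3.1.** Let $C$ be $\gamma$-separated, let $\Omega$ be positive semidefinite, and let $C'$ be any tuple with $\operatorname{rank}C_k'\le R$. Let $P_1$ and $P_2$ project onto the sums of the column and row spaces of the $C'_k$. There is $c>0$, depending only on $K,R,\gamma$, such that

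$$\|C'-C\|_\Omega^2\ge c\,\mu_1(\Omega)\sum_k\|C_k-P_1C_kP_2\|_F^2,\tag{4}$$

$$\|C'-C\|_\Omega^2\ge c\,\mu_2(\Omega)\min\{1,\|C'-C\|^2\}.\tag{5}$$

The uniqueness behind (5) is classical in tensor decomposition (Kruskal, 1977; Leurgans, Ross and Abel, 1993; De Lathauwer, 2008). Bhaskara, Charikar and Vijayaraghavan (2014) give robust versions with polynomial dependence on the conditioning. A sharp rate needs the exact dependence on $\mu_2(\Omega)$, with a constant that is free of every other feature of $\Omega$.

### 3.2 Information in mixed-type responses

Let $\mathcal I(\theta)$ be the Fisher information of one response vector $y$ for $\theta\in\mathbb R^K$, when $W=\theta+u+\epsilon$ in (1).

**Theorem 3.2.** There is $c_K<\infty$, depending only on $K$, such that $\mathcal I(\theta)\preceq c_KLJ$ for every $\theta$ and every $\Sigma$.

Moment-based lower bounds on the information in quantized data are given by Stein and Nossek (2015) and Stein (2015). Theorem 3.2 goes in the other direction, and it remains valid as the latent correlations approach singularity.

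### 3.3 Minimax rates

**Conditions**

- (C1) The entries of $X_i$ are independent standard normal variables.
- (C2) $2KR\le s_1\le p$, $2KR\le s_2\le d$, and $0<\gamma\le1/(2\sqrt R)$.

Let $\Theta_0$ be the set of $C\in\mathcal M^K$ with $\|C_k\|_F=1$ for every $k$. Let $\Theta_\gamma$ be its $\gamma$-separated members. We fix the norms because, for a binary response, the scale of $C_k$ is nearly confounded with an unknown large $\Sigma_{kk}$. No condition is placed on $\Sigma$, or on the growth of $p$ and $d$.

Write $\mu_j=\mu_j(J)$ and

$$r_n=\frac{D}{n\mu_1}+\frac1{n\mu_2}.$$

**Theorem 3.3.** Assume (C1) and (C2). The following hold for every $n$ and every $\Sigma$.

(a) There is $c>0$, depending only on $K$ and $R$, such that every estimator, even one that knows $\Sigma$, satisfies

$$\sup_{C\in\Theta_\gamma}\Pr\big\{\|\hat C-C\|^2\ge c\min(1,r_n/L)\big\}\ge\tfrac14 .$$

(b) For each $\delta>0$ there is $c'$, depending only on $K,R,\gamma,\delta$, such that Algorithm 1 satisfies

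$$\sup_{C\in\Theta_\gamma}\Pr\big\{\|\hat C-C\|^2>c'r_n\big\}\le\delta .$$

When $L$ is bounded, uniformly consistent estimation on $\Theta_\gamma$ is therefore possible if and only if

$$n\mu_1/D\to\infty\quad\text{and}\quad n\mu_2\to\infty.$$

In this setting, these two conditions replace the trace and sparsity conditions of Wang and Huang. Part (a) also limits every prior, since a contracting posterior yields an estimator with the same rate (Ghosal, Ghosh and van der Vaart, 2000).

For bounded $\Sigma$, $r_n$ has order $D/n$, the known rate for one sparse low-rank matrix (Yang, Ma and Buja, 2016). The new content is the dependence on $\Sigma$. The next theorem shows that the gain needs both joint fitting and separation.

**Theorem 3.4.** Assume (C1) and (C2). The constants below do not depend on $n,p,d,s_1,s_2$ or $\Sigma$.

(a) Any estimator of $C_k$ that uses only $(X_i,y_{ik})_{i\le n}$ has squared error at least $c\min(1,DV_{kk}/n)$ with probability at least $1/4$, at some point of $\Theta_\gamma$.

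(b) On $\Theta_0$, both bounds of Theorem 3.3 hold with $r_n$ replaced by $D\operatorname{tr}(V)/n$, with $L$ replaced by $1$, and with Algorithm 1 replaced by separate fits.

## 4 Examples

**Corollary 4.1.** Let $\Sigma=\nu\,\Xi\Xi^\top+\Sigma_0$ with $\nu\ge1$. Here $\Sigma_0$ is fixed and positive semidefinite, and $\Xi$ is a fixed $K\times m$ matrix, $1\le m\le K$, any $m$ rows of which are linearly independent. Put $m^*=\max(|\mathcal G|,1)$. Up to constants depending on $\Xi$ and $\Sigma_0$, the rate $r_n$ is as follows.

| Responses | Number of latent factors | $r_n$ |
|---|---|---|
| All continuous | $m\le K-2$ | $D/n$ |
| All continuous | $m=K-1$ | $(D+\nu)/n$ |
| All continuous | $m=K$ | $D\nu/n$ |
| Some binary | $m\le m^*$ and $m\le K-2$ | $D\sqrt\nu/n$ |
| Some binary | $m\le m^*$ and $m=K-1$ | $(D\sqrt\nu+\nu)/n$ |
| Some binary | $m>m^*$ | $D\nu/n$ |

The factor $L$ is bounded unless $|\mathcal G|\ge1$, $|\mathcal B|\ge2$ and $m=|\mathcal G|+1$. In that case it has order $\log(e\nu)$.

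By Theorem 3.4(a), separate fits cannot improve on $\min(1,D\nu/n)$ in any row. Continuous responses can remove $K-2$ factors completely. Binary responses alone reduce the cost of one factor from $\nu$ to $\sqrt\nu$ once $K\ge3$. Against two factors they gain nothing in rate, for any fixed $K$.

Both data analyses of Wang and Huang have $K=2$ and at least one binary response. For those response types and one factor, under (C1) and (C2), uniform consistency on $\Theta_\gamma$ is possible exactly when $D\sqrt\nu+\nu=o(n)$. If $D$ has order $\sqrt n$, joint fitting tolerates $\nu=o(n)$, whereas separate fitting requires $\nu=o(\sqrt n)$.

## 5 Discussion

The two terms of $r_n$ correspond to two tasks. Finding the combined location and shape spaces is high-dimensional, but involves only the diagonal of $J$. Dividing those spaces among the responses involves pairs of responses, but has bounded dimension.

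The results have several limitations.

- The gap $L$ remains when at least one response is continuous and at least two are binary.
- The upper bound uses independent Gaussian voxels, no auxiliary covariates, and known $R,s_1,s_2$. We have not tracked its dependence on $K$, $R$ or $\gamma$.
- Algorithm 1 requires global solutions of nonconvex problems, and we do not claim that it runs in polynomial time.
- We do not prove that the shrinkage posterior of Wang and Huang attains $r_n$.

## Supplementary material

We write $\lesssim$ for inequality up to a constant with the dependence allowed in the statement being proved. For matrices it refers to the positive semidefinite order.

### S.1 Preliminaries

For $k\notin T$, let $\beta=\beta_{k|T}=Q_TVe_k$ be the regression coefficient of coordinate $k$ on the coordinates $T$. Then

$$h^\top Q_Th=\max\{(x^\top h)^2:\ x^\top Vx\le1,\ \operatorname{supp}x\subset T\},\tag{6}$$

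$$h^\top Q_{T\cup\{k\}}h=h^\top Q_Th+(h_k-\beta^\top h)^2/V_{k|T}.\tag{7}$$

In particular, $J\lesssim V^{-1}\preceq I$. Since $V_{k|T}\ge1$ and $\alpha_{k|l}=\alpha_{l|k}$, definition (2) also gives

$$\mu_2\le\mu_1\le J_{kk}\lesssim V_{kk}^{-1/2}\le\alpha_{k|T}\qquad(k\in\mathcal B).\tag{8}$$

A standard logistic variable is $N(0,S)$ with $\sqrt S/2$ following the Kolmogorov distribution (Andrews and Mallows, 1974; Stefanski, 1991). This $S$ has all positive and negative moments. Use this representation for each binary error, and set $S_k=1$ for $k\in\mathcal G$. With $\kappa=\max_k\max(S_k,1/S_k)$,

$$\kappa^{-1}V\preceq V^S:=\Sigma+\operatorname{diag}(S)\preceq\kappa V.\tag{9}$$

### S.2 Proof of Theorem 3.1

Write $\Omega_{kl}=w_k^\top w_l$ with $w_k\in\mathbb R^K$, so that $\|\Delta\|_\Omega^2=\sum_j\|\sum_kw_{kj}\Delta_k\|_F^2$. Factor $C_k=A_kB_k^\top$, where $B_k$ has $R$ orthonormal columns. By separation, $A=(A_1,\dots,A_K)$ and $B=(B_1,\dots,B_K)$ have all singular values in $[\gamma,\sqrt K]$.

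*Proof of (4).* Since $(I-P_1)C'_k=0$,

$$\|C'-C\|_\Omega^2\ge\sum_j\Big\|\sum_kw_{kj}(I-P_1)A_kB_k^\top\Big\|_F^2\ge\gamma^2\sum_k\Omega_{kk}\|(I-P_1)C_k\|_F^2.$$

The same argument for the transposes bounds $\|C_k(I-P_2)\|_F$. The triangle inequality gives (4).

*Proof of (5).* Complete $A$ and $B$ to square matrices by adding orthonormal bases of their orthogonal complements. Changing bases by these matrices preserves ranks and alters all the norms by bounded factors. We may thus assume $C_k=\operatorname{diag}(E_k,0)$, where $E_k$ projects $\mathbb R^{KR}$ onto its $k$th block of $R$ coordinates.

We may also scale $\Omega$ so that $\mu_2(\Omega)=1$. Put $\varepsilon=\|C'-C\|_\Omega$. It suffices to show $\|C'-C\|\lesssim\varepsilon$ when $\varepsilon$ is below a small constant.

By the rank constraint, there are matrices $F,F',G,G'$, with $F$ and $G$ of size $KR\times KR$, such that

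$$C_k'=\begin{pmatrix}F\\F'\end{pmatrix}E_k\begin{pmatrix}G&G'\end{pmatrix}\quad\text{for all }k.$$

For $x\in\mathbb C^K$, put $\Lambda(x)=\sum_k(x^\top w_k)E_k$. By Cauchy–Schwarz,

$$\|F\Lambda G-\Lambda\|_F,\quad\|F'\Lambda G\|_F,\quad\|F\Lambda G'\|_F\quad\text{are all at most }\|x\|\varepsilon.\tag{10}$$

Fix $k$. For $l\neq k$, let $\varrho_l$ be the distance from $w_l$ to the line through $w_k$. The distance from $w_k$ to the line through $w_l$ is $\varrho_l\|w_k\|/\|w_l\|$. Both distances are at least $1$, because $\mu_2(\Omega)=1$. Hence

$$\varrho_l\ge\max\{1,\|w_l\|/\|w_k\|\},\qquad\|w_k\|\ge1.$$

Choose $x_0\perp w_k$ with $\|x_0\|\lesssim1$ and $|x_0^\top w_l|\ge2\varrho_l$ for all $l\ne k$. A standard Gaussian vector in $w_k^\perp$, multiplied by $4K$, has these properties with positive probability.

For complex $|z|\le1$, let $x=x_0+zw_k/\|w_k\|^2$. Then $\|x\|\lesssim1$, $x^\top w_k=z$, and $|x^\top w_l|\ge\varrho_l\ge1$ for $l\ne k$. On the circle $|z|=1$, the operator norm of $\Lambda^{-1}$ is at most $1$. By (10), $F$ and $G$ are therefore invertible, and on this circle

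$$G^{-1}\Lambda^{-1}F^{-1}=\Lambda^{-1}+O(\varepsilon).$$

The only pole of $\Lambda^{-1}$ in the disc is at zero, with residue $E_k$. Integrating around the circle gives $G^{-1}E_kF^{-1}=E_k+O(\varepsilon)$. Summing over $k$ gives $(FG)^{-1}=I+O(\varepsilon)$. Thus

$$FE_kG=(FG)(G^{-1}E_kF^{-1})(FG)=E_k+O(\varepsilon).$$

Finally, (10) at $z=1$ gives $F'F^{-1}=(F'\Lambda G)(F\Lambda G)^{-1}=O(\varepsilon)$, and similarly $G^{-1}G'=O(\varepsilon)$. The other three blocks of $C'_k$ are obtained by multiplying $FE_kG$ by these matrices, so they are $O(\varepsilon)$. ∎

### S.3 Proof of Theorem 3.2

We use three facts about log-concave probability densities.

1. Their marginals are log-concave (Prékopa, 1973).
2. On $\mathbb R^2$, the supremum is at most $e^2$ times the value at the mean (Fradelizi, 1997).
3. On $[0,\infty)$, the value at zero is at most the reciprocal of the mean. This holds because the hazard rate is nondecreasing.

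**Step 1: reduction.** Revealing $S$ can only increase the information. By (9), replacing $V$ with $V^S$ multiplies $J$ by at most $\kappa^2$ and $L$ by at most $\kappa$. It therefore suffices to treat $W\sim N(\theta,V)$ for an arbitrary positive definite $V$. Both sides of the claim transform in the same way under coordinate rescaling, so we take $V_{kk}=1$.

Fix $h$ with $h^\top Jh=1$. The continuous responses contribute $h^\top Q_{\mathcal G}h\le1$ to the information in direction $h$.

For $k\in\mathcal B$, put $\alpha_k=\alpha_{k|\mathcal G}$ and

$$U_k=W_k/\alpha_k=t_k+\zeta_k,\qquad t_k=\mathbb E(U_k\mid W_{\mathcal G}).$$

The $\zeta_k$ are standard normal and independent of $W_{\mathcal G}$. Write $\rho_{kl}$ for their correlations and $\phi_{kl}^2=1-\rho_{kl}^2$. At fixed $W_{\mathcal G}$, the derivative of $t_k$ in direction $h$ is $\eta_k=(h_k-\beta_{k|\mathcal G}^\top h)/\alpha_k$. By (2) and (7),

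$$\alpha_k\eta_k^2\le1.\tag{11}$$

Condition on $W_{\mathcal G}$ and consider one sign pattern, with probability $P$. The bounds below are invariant under sign changes, so take the pattern in which all $U_k>0$. Let $F_k=\partial P/\partial t_k$, so that $0\le F_k\le e^{-t_k^2/2}$, and let $l$ maximize $F_l$. The pattern contributes $(\sum_kF_k\eta_k)^2/P$ to the conditional information, and

$$\sum_kF_k\eta_k=\eta_l\Phi+\sum_{k\ne l}F_k(\eta_k-\rho_{kl}\eta_l),\qquad\Phi=\sum_k\rho_{kl}F_k.\tag{12}$$

**Step 2: the first term.** Gaussian integration by parts shows that $\Phi$ is the conditional expectation of $\zeta_l$ times the indicator of the pattern. Hölder's inequality gives $|\Phi|\lesssim P^{3/4}$. Also $|\Phi|\le KF_l$. Hence

$$\Phi^2/P\lesssim|\Phi|^{2/3}\lesssim e^{-t_l^2/3}.$$

The variable $t_l$ is Gaussian with variance $\alpha_l^{-2}-1$, so $\mathbb Ee^{-t_l^2/3}\lesssim\alpha_l$, whatever its mean. By (11),

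$$\eta_l^2\,\mathbb Ee^{-t_l^2/3}\lesssim1\quad\text{for each fixed }l.\tag{13}$$

**Step 3: a bound for two faces.** Fix $k\ne l$, drop the subscripts from $\rho$ and $\phi$, and put

$$\tau=t_k-\rho t_l,\qquad g=e^{-(t_k^2+t_l^2)/8}.$$

We claim that

$$F_k^2/P\lesssim g/\max(\phi,|\tau|).\tag{14}$$

Let $q(a,b)$ be the density of $(U_k,U_l)$ restricted to the pattern. It is log-concave on the closed positive quadrant and has mass $P$. Its boundary integrals are $F_k=\int_0^\infty q(0,b)\,db$ and $F_l=\int_0^\infty q(a,0)\,da$. It is dominated by the bivariate normal density, so

$$q(a,b)\le\phi^{-1}\exp\Big\{-\frac{(b-t_l)^2}2-\frac{(a-\rho b-\tau)^2}{2\phi^2}\Big\}.\tag{15}$$

Let $m_k=\sup_bq(0,b)$ and $m_l=\sup_aq(a,0)$. Log-concavity gives

$$q(a/2,b/2)\ge\{q(a,0)q(0,b)\}^{1/2}\ge q(a,0)q(0,b)/(m_km_l)^{1/2}.$$

Integrating yields $F_kF_l\le4P(m_km_l)^{1/2}$. For $j=k,l$, the value $m_j$ is at most $\sup q$ and at most $\phi^{-1}e^{-t_j^2/2}$, hence at most their geometric mean. Since $F_k\le F_l$,

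$$F_k^2/P\le4g(\sup q/\phi)^{1/2}\le4g/\phi.\tag{16}$$

Let $(a_0,b_0)$ be the mean of $q/P$. There are two cases.

- If $|a_0-\rho b_0|<|\tau|/2$, fact 2 and (15) give $\sup q\lesssim\phi^{-1}e^{-\tau^2/(8\phi^2)}$. The first inequality in (16) then gives $F_k^2/P\lesssim g/|\tau|$.
- Otherwise $\max(a_0,b_0)\ge|\tau|/4$. Fact 3 gives $F_k/P\le1/a_0$ and $F_k/P\le F_l/P\le1/b_0$. Since $F_k\le(F_kF_l)^{1/2}\le g$, we obtain $F_k^2/P\le4g/|\tau|$.

This proves (14).

**Step 4: averaging.** Now let $k\ne l$ be any fixed pair in $\mathcal B$, and put $\psi=\alpha_{k|l}$. The unconditional density of $(U_l,U_k-\rho U_l)$ is at most $\alpha_k\alpha_l/\psi$. This vector is $(t_l,\tau)$ plus an independent Gaussian vector with covariance $\operatorname{diag}(1,\phi^2)$. Hence, for $a\ge1$ and $b\ge\phi$,

$$\Pr(|t_l|\le a,\ |\tau|\le b)\lesssim ab\,\alpha_k\alpha_l/\psi.$$

We have $g\le e^{-(t_l^2+\tau^2)/24}$. Splitting $|t_l|$ at the integers and $|\tau|$ at the points $2^j\phi$ gives

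$$\mathbb E\frac g{\max(\phi,|\tau|)}\lesssim\frac{\alpha_k\alpha_l}\psi\sum_{j\ge0}e^{-4^j\phi^2/96}\lesssim\frac{\alpha_k\alpha_l}{\psi}\log\frac e\phi.$$

If $\mathcal G=\emptyset$, the left side is simply at most $1/\phi=\alpha_k\alpha_l/\psi$. In all cases, therefore,

$$\mathbb E\{g/\max(\phi,|\tau|)\}\lesssim L\,\alpha_k\alpha_l/\psi.\tag{17}$$

**Step 5: the coefficients.** We show that

$$(\eta_k-\rho\eta_l)^2\le6\psi/(\alpha_k\alpha_l).\tag{18}$$

Centre $W$, and regard $h$ as the linear functional $x^\top W\mapsto x^\top h$. By (6), its squared norm on the $L^2$-span of $W_T$ is $h^\top Q_Th$. Also $h(\zeta_k)=\eta_k$. Regressing $W_l$ on $W_k$ and using the triangle inequality gives $\alpha_l\le\alpha_k+\psi$.

If $\psi\ge\alpha_k$, then (11) bounds the left side of (18) by $2(\alpha_k+\alpha_l)/(\alpha_k\alpha_l)$, which suffices.

If $\psi<\alpha_k$, let $\xi$ be the residual of $W_k$ on $W_l$. Let $\xi'$ be the projection of $\xi$ onto the span of $(W_{\mathcal G},W_l)$. Both have norm at most $\psi$, and $\xi-\xi'=\alpha_k(\zeta_k-\rho\zeta_l)$. From $h^\top Jh=1$ we get $h(\xi)^2\le\psi$ and $h(\xi')^2\le\psi^2/\alpha_l$. Thus

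$$(\eta_k-\rho\eta_l)^2\le\frac{2\psi}{\alpha_k\alpha_l}\cdot\frac{\alpha_l+\psi}{\alpha_k}\le\frac{6\psi}{\alpha_k\alpha_l}.$$

To finish, apply Cauchy–Schwarz to (12) and use the bounds of Steps 2 and 3. Sum over all possible $l$ and all sign patterns, and take expectations. By (13), (17) and (18), the total is $O(L)$. ∎

### S.4 Proofs of the lower bounds

**A common reduction.** Fix a tuple $C^0$ and a vector $h\in\mathbb R^K$. For a unit matrix $Z$ orthogonal to every $C^0_k$, let $P_Z$ be the law of $(X,y)$ under $C_k=C_k^0+h_kZ$. Then $\xi=\langle X,Z\rangle$ is standard normal and independent of $\theta^0=(\langle X,C_k^0\rangle)_k$.

Let $P_*$ be the law obtained by replacing $\xi$ in the response with an independent standard normal. It does not depend on $Z$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that, for smooth positive $f$,

$$\mathbb E\big[f(\xi)\log\{f(\xi)/\mathbb Ef(\xi)\}\big]\le\tfrac12\mathbb E\{f'(\xi)^2/f(\xi)\}.$$

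Apply it to the density of $y$ at parameter $\theta^0+\xi h$, and integrate over $y$ and $\theta^0$. This gives

$$\operatorname{KL}(P_Z\|P_*)\le\tfrac12\sup_\theta h^\top\mathcal I(\theta)h.$$

For this use of the inequality, see Aras et al. (2019).

Suppose $N\ge2$ laws each have divergence at most $0.1\log N$ from a common law. Then every test between them errs with probability at least $1/4$ under one of them. This follows from Fano's inequality for $N\ge3$ and from Pinsker's for $N=2$.

Now let $\mathcal Z$ be a family of at least two matrices $Z$ as above, at mutual distance at least $1/2$. If

$$n\sup_\theta h^\top\mathcal I(\theta)h\le0.2\log|\mathcal Z|,\tag{19}$$

then every estimator has squared error at least $\|h\|^2/16$, with probability at least $1/4$, for some $Z\in\mathcal Z$.

**Proof of Theorem 3.3(a).** Partition $\{1,\dots,KR\}$ into consecutive blocks $\mathcal R_k$ of size $R$. Put

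$$O_k=R^{-1/2}\sum_{j\in\mathcal R_k}e_je_j^\top\in\mathbb R^{p\times d},\qquad C_k^0=(1-h_k^2)^{1/2}O_k.$$

Then $\|C_k\|_F=1$. If $\|h\|\le1/(4\sqrt R)$, Weyl's inequality gives the singular value condition of Definition 3.1. It remains to choose $h$ and $\mathcal Z$ so that each $C_k$ lies in $\mathcal M$.

*The first term.* By transposing, assume $s_1\log(ep/s_1)\ge D/2$. Take $h$ proportional to $e_k$, where $J_{kk}=\mu_1$. Fix $j\in\mathcal R_k$ and take $Z=ve_j^\top$, where $v$ is a unit vector with at most $s_1-KR$ nonzero entries, none among the first $KR$. All nonzero columns of $C_k$ lie in $\mathcal R_k$, so $C_k\in\mathcal M$.

The Varshamov–Gilbert lemma and its sparse version (Massart, 2007, Lemmas 4.7 and 4.10) give the following packing. For $1\le s\le p'$, there are at least $\max[2,\exp\{cs\log(ep'/s)\}]$ unit $s$-sparse vectors in $\mathbb R^{p'}$ at mutual distance at least $1/2$. By (C2), we can therefore take $\log|\mathcal Z|\gtrsim D$. By Theorem 3.2, (19) holds with $\|h\|^2=c\min\{1,D/(nL\mu_1)\}$.

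*The second term.* Take $h$ supported on a pair $\{k,l\}$, with $h^\top Jh=\mu_2\|h\|^2$. Fix $i\in\mathcal R_l$ and $j\in\mathcal R_k$, and let $\mathcal Z=\{\pm e_ie_j^\top\}$. The nonzero columns of $C_k$ lie in $\mathcal R_k$, and the nonzero rows of $C_l$ lie in $\mathcal R_l$. Both matrices therefore belong to $\mathcal M$. Now (19) holds with $\|h\|^2=c\min\{1,1/(nL\mu_2)\}$.

The larger of the two bounds proves the claim. ∎

**Lower bounds in Theorem 3.4.** Revealing $(W,S)$ and using (9) gives $\mathcal I(\theta)\lesssim V^{-1}$. In the same way, the information in $y_k$ alone is $O(1/V_{kk})$. The construction for the first term then proves part (a).

For part (b), take $C_k^0=(1-h_k^2)^{1/2}O_1$ for every $k$, and $Z=ve_1^\top$ with $v$ as above. The resulting tuple lies in $\Theta_0$ for every direction of $h$. Choose $h$ along a top eigenvector of $V$, with $\|h\|^2=c\min\{1,D\operatorname{tr}(V)/n\}$. ∎

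### S.5 Proofs of the upper bounds

We first prove Theorem 3.3(b). The loss is at most $4K$, so we may assume that $r_n$ is below a small constant, chosen last. Then $n$ and $n\mu_2$ are large, and by (8) so is every $n\alpha_{k|T}$. The proof uses a bounded number of events, and each can be given probability as close to one as desired by enlarging the constants.

**Step 1: slopes.** Given $S$, the vector $W$ is centred Gaussian with covariance $\tilde V=V^S+(\langle C_k,C_l\rangle)_{k,l}$. This satisfies $\kappa^{-1}V\preceq\tilde V\preceq(K+1)\kappa V$. Also $\mathbb E(X\mid W,S)=\sum_k(\tilde V^{-1}W)_kC_k$. Thus, for a square-integrable feature $f$,

$$\mathbb E\{f(y)X\}=\sum_kx_{fk}C_k,\qquad x_f=\mathbb E\{f(y)\tilde V^{-1}W\}.$$

We call $x_f$ the slope of $f$. Cauchy–Schwarz gives $(h^\top x_f)^2\lesssim\mathbb Ef^2\cdot h^\top V^{-1}h$ for every $h$. Hence

$$\|x_f\|^2\le x_f^\top Vx_f\lesssim\mathbb Ef^2.\tag{20}$$

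The slope of $y_k$ is $\lambda_ke_k$. Here $\lambda_k=1$ for $k\in\mathcal G$, and

$$\lambda_k=\mathbb E\big[\{2/(\pi\tilde V_{kk})\}^{1/2}\big]\asymp V_{kk}^{-1/2}\qquad(k\in\mathcal B).$$

The slope of $\operatorname{sign}(b^\top y_{\mathcal G})$ is $(2/\pi)^{1/2}b/(b^\top\Gamma b)^{1/2}$, where $\Gamma=\operatorname{Cov}(y_{\mathcal G})\asymp V_{\mathcal{GG}}$.

**Step 2: the preliminary estimates.** By Chebyshev's inequality, $\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}=I+O(n^{-1/2})$ with the required probability.

Fix $(k,T)$, put $\alpha=\alpha_{k|T}$, and let $\omega(b)=\Pr\{y_k\ne\operatorname{sign}(b^\top y_T)\}$. We claim that, with the required probability,

$$\omega(\hat b)\lesssim\hat\omega\lesssim\alpha.\tag{21}$$

Given $\hat b$, the count $N$ is binomial. So $\mathbb E\hat\omega=\omega(\hat b)+1/n'$ and $\mathbb E(1/\hat\omega)\le1/\omega(\hat b)$. By Markov's inequality it suffices to show $\omega(\hat b)\lesssim\alpha$. We may assume that $\alpha$ is small, so that $\beta=\beta_{k|T}\ne0$.

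Two centred jointly Gaussian variables differ in sign with probability equal to their $L^2$ angle divided by $\pi$. The angle between vectors $a$ and $b$ is at most $\pi\|a-b\|/\|a\|$. Applying this to $W_k$ and $\beta^\top W$ given $S$, and averaging, gives $\omega(\beta)\lesssim\alpha$.

Since $\hat b$ minimizes the empirical error, the rules $\hat b$ and $\beta$ therefore disagree on a fraction $O(\alpha)$ of part 1. It remains to transfer this bound to the population. If $|T|=1$, the two rules agree always or never, so there is nothing to prove.

Otherwise, change coordinates so that $y_T=z$ is standard normal and $\beta$ is a positive multiple of $e_1$. Write $\hat b$ as a positive multiple of $\cos\vartheta\,e_1+\sin\vartheta\,v$, where $v\perp e_1$ is a unit vector and $0\le\vartheta\le\pi$. Let $\{v_j\}$ be a fixed finite $1/4$-net of such vectors. For $0<r\le1$, if $\vartheta\ge r$, the two rules disagree throughout one of the sets

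$$\{z:\ 0<z_1<r/2,\ \|z-z_1e_1+3v_j\|<1\},$$

because $v^\top z<-1$ on the set whose $v_j$ is nearest to $v$.

Each of these sets has probability at least $cr$. Take $r$ to be a large multiple of $\alpha$. By Chebyshev's inequality, every set then contains a fraction at least $cr/2$ of part 1. This exceeds the empirical disagreement, so $\vartheta<r$. Hence $\omega(\hat b)\le\omega(\beta)+\vartheta/\pi\lesssim\alpha$, which proves (21).

**Step 3: the features retain $J$.** Condition on parts 1 and 2, on the events above. Every feature has $\mathbb Ef^2\lesssim1$.

Let $\hat x_f=(\lambda_kH_{fk})_k$. It equals $x_f$, except that for contrasts with $T=\mathcal G$ the coordinates in $\mathcal G$ are multiplied by $1+O(n^{-1/2})$. By (20),

$$\|\hat x_f-x_f\|\lesssim n^{-1/2}.\tag{22}$$

Put $q(h)=\sum_f(x_f^\top h)^2$. The first two kinds of feature give

$$q(h)\gtrsim h^\top Q_{\mathcal G}h+\sum_{k\in\mathcal B}h^\top Q_{\{k\}}h.$$

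For the contrast $(k,T)$, write $x_f=\lambda_k\hat\omega^{-1/2}(e_k-\beta)+x'$, with $x'$ supported on $T$. The two summands are $V$-orthogonal, so (20) gives $x'^\top Vx'\lesssim1$. By (6), $(x'^\top h)^2\lesssim h^\top Q_Th\lesssim q(h)$. Using (21),

$$q(h)\gtrsim\frac{\lambda_k^2}{\hat\omega}(h_k-\beta^\top h)^2\gtrsim\alpha_{k|T}\frac{(h_k-\beta^\top h)^2}{V_{k|T}}.$$

By (7), $q(h)\gtrsim h^\top Jh$.

Let $\Omega=\sum_f\hat x_f\hat x_f^\top$. By (22), $\Omega\succeq cJ-O(1/n)I$. Since $n\mu_2$ is large,

$$\mu_1(\Omega)\gtrsim\mu_1,\qquad\mu_2(\Omega)\gtrsim\mu_2.\tag{23}$$

**Step 4: the noise.** On part 3 or part 4, let $N_f=Y_f-\sum_k\hat x_{fk}C_k$. Split each matrix into its projection onto the span of the $C_k$, marked $\parallel$, and the orthogonal remainder, marked $\perp$.

We have $\mathbb E(f^2\|X^\parallel\|_F^2)\lesssim1$. For the features of the first kind this follows from Cauchy–Schwarz. Each other feature, given $S$, depends only on the direction of a standard Gaussian vector of dimension at most $2K$, namely the coordinates of $X^\parallel$ together with the standardized $u+\epsilon$. Length and direction are independent, so $\mathbb E(f^2\|X^\parallel\|_F^2)\le2K\,\mathbb Ef^2$. With (22), this gives $\mathbb E\|N_f^\parallel\|_F^2\lesssim1/n$.

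The matrices $X_i^\perp$ are independent of the responses. Given the responses, $N_f^\perp$ is therefore the projection of a standard Gaussian matrix, multiplied by $\{\sum_if(y_i)^2\}^{1/2}/n'$. Hence, for any symmetric set $\mathcal E$ of unit matrices,

$$\mathbb E\sup_{Z\in\mathcal E}\langle N_f,Z\rangle\lesssim n^{-1/2}\Big\{1+\mathbb E\sup_{Z\in\mathcal E}\langle X,Z\rangle\Big\}.\tag{24}$$

**Step 5: the first fit.** Put $\tilde C_k=\tilde M_k/\lambda_k$ and $\Delta_f=\sum_k\hat x_{fk}(\tilde C_k-C_k)$. Comparing (3) at $\tilde M$ and at $(\lambda_kC_k)_k$ gives

$$\|\tilde C-C\|_\Omega^2=\sum_f\|\Delta_f\|_F^2\le2\sum_f\langle N_f,\Delta_f\rangle.$$

Each $\Delta_f$ has rank at most $2KR$, at most $2Ks_1$ nonzero rows, and at most $2Ks_2$ nonzero columns. Over such unit matrices $Z$, the supremum of $\langle X,Z\rangle$ is at most $\sqrt{2KR}$ times the largest operator norm of a submatrix of $X$ of at most that size. By Gaussian concentration and a union bound, its expectation is $O(\sqrt D)$.

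Thus (24) and Markov's inequality give $\|\tilde C-C\|_\Omega^2\lesssim D/n$. By (4) and (23), the tuple $\bar C_k=P_1C_kP_2$ satisfies

$$\|\bar C-C\|^2\lesssim D/(n\mu_1).\tag{25}$$

As $r_n$ is small, $\bar C$ is $(\gamma/2)$-separated.

**Step 6: the second fit.** Condition also on part 3. By Pythagoras, Step 4 of the algorithm is unchanged if $Y_f$ is replaced with

$$P_1Y_fP_2=\sum_k\hat x_{fk}\bar C_k+P_1N_fP_2.$$

The space $\{P_1ZP_2\}$ has dimension at most $(KR)^2$, so (24) gives $\|P_1N_fP_2\|_F^2\lesssim1/n$ with the required probability. The tuple $(\lambda_k\bar C_k)_k$ is feasible. With $\check C_k=\check M_k/\lambda_k$, it follows that $\|\check C-\bar C\|_\Omega^2\lesssim1/n$.

Now (5), applied to $\bar C$, and (23) give

$$\|\check C-\bar C\|^2\lesssim1/(n\mu_2).\tag{26}$$

The minimum with $1$ in (5) is inactive because $n\mu_2$ is large.

Finally, $\hat C_k=\check C_k/\|\check C_k\|_F$, and normalizing at most doubles the distance to a unit matrix. Combining (25) and (26) proves Theorem 3.3(b). ∎

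**Upper bound in Theorem 3.4(b).** Project $n^{-1}\sum_iy_{ik}X_i$ onto $\mathcal M$ and normalize. The result is unchanged by rescaling $y_k$, so we may use $f=y_k/\sqrt{V_{kk}}$ for a continuous response and $f=y_k$ for a binary one. In both cases $\mathbb Ef^2\lesssim1$ and the slope has order $V_{kk}^{-1/2}$. The noise bound (24) and the least squares comparison in Step 5 did not use separation. They give squared error $O(DV_{kk}/n)$, and we sum over $k$. ∎

### S.6 Proof of Corollary 4.1

We have $V\asymp I+\nu\Xi\Xi^\top$. Let $\Pi_T$ project onto $\{x:\operatorname{supp}x\subset T,\ \Xi^\top x=0\}$, and write $\Pi$ when $T$ is the full set. With $I_T$ the coordinate projection,

$$Q_T\asymp\Pi_T+\nu^{-1}I_T.$$

The assumption on the rows of $\Xi$ has three consequences.

- $\Pi_T=0$ when $|T|\le m$.
- $V_{k|T}\asymp\nu$ when $|T|<m$, and $V_{k|T}\asymp1$ otherwise. This gives the statement about $L$.
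- A $j\times j$ principal submatrix of $\Pi$ is singular exactly when the range of $\Xi$ contains a nonzero vector supported on those $j$ coordinates, that is, when $j>K-m$.

If all responses are continuous, then $J\asymp\Pi+\nu^{-1}I$. Thus $\mu_j\asymp1$ for $j\le K-m$, and $\mu_j\asymp\nu^{-1}$ otherwise.

Now let $\mathcal B\ne\emptyset$. If $m>m^*$, every index set in (2) has size at most $m$, so $J\asymp\nu^{-1}I$.

If $m\le m^*$, consider the sets $\mathcal G\cup\{k\}$ when $\mathcal G\ne\emptyset$, and the pairs $\{k,l\}$ when $\mathcal G=\emptyset$. The ranges of their projections $\Pi_T$ span the range of $\Pi$, because any $m$ rows of $\Xi$ span the other rows. Every weight in (2) is at least of order $\nu^{-1/2}$, so

$$\nu^{-1/2}\Pi+\nu^{-1}I\lesssim J\lesssim\Pi+\nu^{-1}I.$$

By (8), $\mu_2\le\mu_1\lesssim\nu^{-1/2}$. Hence, for $j=1,2$, we have $\mu_j\asymp\nu^{-1/2}$ when $j\le K-m$, and $\mu_j\asymp\nu^{-1}$ otherwise. Substituting in $r_n$ gives the table. ∎

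## References

Andrews, D. F. and Mallows, C. L. (1974). Scale mixtures of normal distributions. *J. R. Stat. Soc. B* 36, 99–102.

Aras, E., Lee, K.-Y., Pananjady, A. and Courtade, T. A. (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *IEEE Int. Symp. Information Theory*.

Bhaskara, A., Charikar, M. and Vijayaraghavan, A. (2014). Uniqueness of tensor decompositions with applications to polynomial identifiability. *Conference on Learning Theory*.

Brillinger, D. R. (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Chen, S. and Banerjee, A. (2016). Alternating estimation for structured high-dimensional multi-response models. arXiv:1606.08957.

De Lathauwer, L. (2008). Decompositions of a higher-order tensor in block terms, Part II. *SIAM J. Matrix Anal. Appl.* 30, 1033–1066.

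Fradelizi, M. (1997). Sections of convex bodies through their centroid. *Arch. Math.* 69, 515–522.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28, 500–531.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1061–1083.

Jain, P. and Tewari, A. (2015). Alternating minimization for regression problems with vector-valued outputs. *Adv. Neural Inf. Process. Syst.* 28.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.* 18, 95–138.

Leurgans, S. E., Ross, R. T. and Abel, R. B. (1993). A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.* 14, 1064–1083.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Plan, Y., Vershynin, R. and Yudovina, E. (2017). High-dimensional estimation with geometric constraints. *Inf. Inference* 6, 1–40.

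Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Raskutti, G., Yuan, M. and Chen, H. (2019). Convex regularization for high-dimensional multiresponse tensor regression. *Ann. Statist.* 47, 1554–1584.

Rothman, A. J., Levina, E. and Zhu, J. (2010). Sparse multivariate regression with covariance estimation. *J. Comput. Graph. Statist.* 19, 947–962.

Stefanski, L. A. (1991). A normal scale mixture representation of the logistic distribution. *Statist. Probab. Lett.* 11, 69–70.

Stein, M. S. (2015). Sensitivity analysis for binary sampling systems via quantitative Fisher information lower bounds. arXiv:1512.03473.

Stein, M. S. and Nossek, J. A. (2015). A pessimistic approximation for the Fisher information measure. arXiv:1508.03878.

Wang, S.-H., Bai, R. and Huang, H.-H. (2025). Two-step mixed-type multivariate Bayesian sparse variable selection with shrinkage priors. *Electron. J. Stat.* 19, 397–457.

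Wang, S.-H. and Huang, H.-H. (2025). A Bayesian sparse Kronecker product decomposition framework for tensor predictors with mixed-type responses. arXiv:2505.13821.

Wu, S. and Feng, L. (2023). Sparse Kronecker product decomposition: a general framework of signal region detection in image regression. *J. R. Stat. Soc. B* 85, 783–809.

Yang, D., Ma, Z. and Buja, A. (2016). Rate optimal denoising of simultaneously sparse and low rank matrices. *J. Mach. Learn. Res.* 17.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *J. Amer. Statist. Assoc.* 57, 348–368.
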